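# Zero Wyner-Ziv Rate Loss and Parallel Scalar Lattices for Additive Vector Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Wyner-Ziv (WZ) problem is studied for $X=Y+Z$ in $\mathbb R^d$, where the noise $Z$ has a positive density and is independent of the side information $Y$. The distortion is a continuous function of the error that grows at least linearly and has finite mean at zero rate. It need not be smooth, convex, or separable. For nonlattice $Y$, all cases with zero rate loss at a positive rate and distortion are determined. After a linear transform, the described part of the noise must split into independent scalars, each Gaussian with square error or log-gamma with linear-exponential distortion. Dithered scalar lattices with probabilistic shaping, scalar decoder maps, and reverse waterfilling approach the optimum in all these cases. For every lattice $Y$, an example shows that the classification fails.

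## I. Introduction

The Wyner-Ziv (WZ) rate-distortion (RD) function [1], [2] is at least the conditional RD function, for which the encoder also sees the side information. The difference is called the rate loss. It vanishes for square error if $X=Y+Z$ with Gaussian $Z$ independent of $Y$ [2]–[4]; see [5] for noisy sources and [6] for discrete sources with erasures. Zamir [7] bounded the loss for difference distortion measures and showed that it vanishes at high resolution. These results do not identify the additive sources whose loss is exactly zero.

The Gaussian WZ curve can be reached with high-dimensional nested lattices [3] or polar lattices [8]. Şener, Kramer, Shamai, and Xu [9] reach it with a linear transform followed by scalar modulo operators, dithering, and probabilistic shaping; see [10] for two Gaussian sources. Their shaping rule accepts any density, but they use a truncated Gaussian and a linear decoder.

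We ask which other sources this structure can compress without rate loss if one may change the transform, the shaping densities, and the scalar decoder maps. Under the assumptions of Sec. II-B and for nonlattice $Y$, the answer is every source for which the loss is zero. We list these sources in all dimensions. The main step shows that zero loss forces both the distortion function and the noise to separate in the coordinates that are described.

Several ingredients are classical. The identity in Sec. III-A is the beta-gamma independence studied by Lukacs [11]. Linear-exponential (LINEX) loss is treated in [12], and Itakura-Saito RD bounds in [13]. Sec. IV-B uses the Blackwell-Le Cam idea of comparing channels through their likelihood ratios [14]. The scalar case of Sec. IV-D is in substance the Dynkin-Ferguson theorem that only normal and log-gamma location families are one-parameter exponential families [15]. The diagonalization there is the argument relating associative algebras to orthogonally decomposable tensors [16].

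Sec. II gives the model and the required RD theory. Sec. III adapts the scalar structure to log-gamma noise. Sec. IV states and proves the classification, and Sec. V lists open cases.

## II. Preliminaries

### A. Notation

Logarithms are natural, $\mathrm{KL}$ is relative entropy, $\|\cdot\|_1$ is the total variation norm, and $x \bmod A$ lies in $[-A/2,A/2)$. We write $f\doteq g$ if $f-g$ is constant. The derivative $\partial_v f$ in direction $v$ is taken in the sense of distributions, and
$$V(f)=\operatorname{span}\{1,\partial_1f,\dots,\partial_df\}.$$

A continuous $f$ is *coercive* if $f(t)\to\infty$ as $|t|\to\infty$. We use two facts about such $f$.

- **(F1)** $\partial_vf$ is not constant for $v\ne0$, since $f$ is not affine on any line. Thus $\dim V(f)=d+1$.
- **(F2)** $f(\cdot-a)\doteq f(\cdot-b)$ implies $a=b$, since the minimizers of $f$ form a nonempty compact set.

### B. Source Model

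Let $X=Y+Z$ in $\mathbb R^d$ with independent $Y,Z$ and distortion $\rho(x-\hat x)$. We assume:

- **(A1)** $Z$ has an almost everywhere (a.e.) positive density $p$.
- **(A2)** $\rho$ is continuous, $\min\rho=0$, and $\liminf_{|t|\to\infty}\rho(t)/|t|>0$.
- **(A3)** $\mathrm E[\rho(Z-a)]<\infty$ for some $a$.

We call $Y$ *lattice* if $|\mathrm E[e^{i\omega^TY}]|=1$ for some $\omega\neq0$, and *nonlattice* otherwise. Any $Y$ with a density is nonlattice, as is a scalar $Y$ with support $\{0,1,\sqrt2\}$.

### C. Gaussian and Log-Gamma Densities

Define the LINEX functions
$$\phi_\gamma(t)=(e^{\gamma t}-1-\gamma t)/\gamma^2\quad(\gamma\ne0),\qquad \phi_0(t)=t^2/2 .$$
They are convex and satisfy
$$\phi_\gamma(z+b)=\phi_\gamma(z)+\phi_\gamma(b)+\phi_\gamma'(z)\phi_\gamma'(b). \tag{1}$$

For $\lambda>0$, consider the density
$$p_{\gamma,\lambda}(t)=e^{-\phi_\gamma(t)/\lambda}/N_\gamma(\lambda).$$
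Let $\mathcal D_\gamma(\lambda)$ be the mean of $\phi_\gamma$ under this density. Its entropy is $h_\gamma(\lambda)=\log N_\gamma(\lambda)+\mathcal D_\gamma(\lambda)/\lambda$.

For $\gamma=0$, the density is Gaussian with variance $\lambda$. Otherwise, if $Z\sim p_{\gamma,\lambda}$, then $e^{\gamma Z}$ is gamma distributed with unit mean and shape $\nu=1/(\gamma^2\lambda)$. With the digamma function $\psi$, we have
$$\mathcal D_\gamma(\lambda)=\frac{\log\nu-\psi(\nu)}{\gamma^2},\qquad h_\gamma(\lambda)=\log\frac{\Gamma(\nu)}{|\gamma|}+\nu-\nu\psi(\nu).$$
Both $N_\gamma$ and $\mathcal D_\gamma$ are continuous and strictly increasing, and $\mathcal D_\gamma(0^+)=0$.

### D. Rate-Distortion Theory

Let $R_Z(\mathcal D)$ be the infimum of $I(Z;\hat Z)$ subject to $\mathrm E[\rho(Z-\hat Z)]\le\mathcal D$. This function is convex and vanishes for large $\mathcal D$. It is finite for $\mathcal D>0$: quantize finely in a large ball and use (A3) outside. The infimum is attained because the feasible joint laws are tight, and rate and distortion are weakly lower semicontinuous.

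Fix $\mathcal D>0$ with $R_Z(\mathcal D)>0$. Choose a supporting line of slope $-1/\lambda<0$ at $\mathcal D$, and let $Q$ be the output law of an optimal test channel. Define
$$r=\rho/\lambda,\qquad e^{-\ell}=Q*e^{-r},\qquad f_a(z)=e^{\ell(z)-r(z-a)}. \tag{2}$$
The function $\ell$ is coercive, and $\int f_a(z)\,Q(da)=1$ for all $z$. For fixed $z$, the map $a\mapsto f_a(z)$ is continuous and vanishes at infinity.

The standard optimality conditions [17] state that the test channel is $f_a(z)Q(da)$ and
$$\mathrm E[\ell(Z)]=R_Z(\mathcal D)+\mathcal D/\lambda, \tag{3}$$
$$\mathrm E[f_a(Z)]\le1\ \text{ for all }a,\ \text{ with equality for }Q\text{-a.e. }a. \tag{4}$$

To see this, define $\tilde\ell,\tilde f$ as in (2) for any probability measure $\tilde Q$. The Gibbs variational principle gives
$$\mathrm E[\tilde\ell(Z)]=\min_{P_{\hat Z|Z}}\mathrm E\big[\mathrm{KL}(P_{\hat Z|Z}\|\tilde Q)+r(Z-\hat Z)\big].$$
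When this is finite, the unique minimizer is $\tilde f_a(z)\tilde Q(da)$. The minimum is at least the right side of (3), and the optimal channel attains that value for $\tilde Q=Q$. Next, $\tilde Q=(1-\epsilon)Q+\epsilon\delta_a$ gives $\mathrm E[\log(1-\epsilon+\epsilon f_a(Z))]\le0$. Divide by $\epsilon$ and apply Fatou's lemma to obtain the inequality in (4). Integrating over $Q$ gives the equality.

By (A2), the Fourier transform of $e^{-r}$ is real-analytic, and hence nonzero on a dense set. For finite measures, we therefore have
$$Q_1*e^{-r}=Q_2*e^{-r}\implies Q_1=Q_2. \tag{5}$$

### E. Wyner-Ziv Rates

As in [9], we work with single-letter information rates. The WZ function is
$$R_{\rm WZ}(\mathcal D)=\inf I(U;X|Y),$$
where $U\leftrightarrow X\leftrightarrow Y$ is a Markov chain, $U$ has a standard Borel alphabet, and some function $\hat X$ of $(U,Y)$ has distortion at most $\mathcal D$. We do not assume that the infimum is attained.

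Since $Y$ and $Z$ are independent, the conditional RD function is $R_Z$. The rate loss is thus $R_{\rm WZ}-R_Z\ge0$.

## III. Scalar Models and Quantization

Consider $d=1$, $\rho=\phi_\gamma$, and $Z\sim p_{\gamma,\lambda_z}$. For $\lambda>0$ and $\bar\lambda=\min(\lambda,\lambda_z)$, every test channel satisfies
$$I(Z;\hat Z)+\frac{\mathrm E[\phi_\gamma(Z-\hat Z)]}{\lambda}\ge h_\gamma(\lambda_z)-h_\gamma(\bar\lambda)+\frac{\mathcal D_\gamma(\bar\lambda)}{\lambda}. \tag{6}$$
For $\lambda\le\lambda_z$, this is the Shannon lower bound, since $h(Z-\hat Z)\le\log N_\gamma(\lambda)+\mathrm E[\phi_\gamma(Z-\hat Z)]/\lambda$. For $\lambda>\lambda_z$, multiply the bound at $\lambda_z$ by $\lambda_z/\lambda$ and use $I\ge0$. We show that scalar lattices approach equality for $\lambda<\lambda_z$.

### A. Shaping Density and Decoder Map

Set $\beta=1-\lambda/\lambda_z$ and $\check\lambda=\lambda/\beta$, and define
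$$q(t)=p_{\gamma,\check\lambda}(-t),\qquad g(s)=-\frac1\gamma\log\big(1-\beta+\beta e^{-\gamma s}\big), \tag{7}$$
where $g(s)=\beta s$ if $\gamma=0$. Observe that $g'>0$, $g(0)=0$, and $\phi_\gamma'(-g(s))=\beta\phi_\gamma'(-s)$.

Let $\check Z\sim q$ be independent of $(Y,Z)$, and let $S=Z+\check Z$. By (1) and $1/\lambda_z+1/\check\lambda=1/\lambda$, the expression
$$\frac{\phi_\gamma(z)}{\lambda_z}+\frac{\phi_\gamma(z-s)}{\check\lambda}-\frac{\phi_\gamma(z-g(s))}{\lambda}$$
does not depend on $z$. Hence
$$Z-g(S)\sim p_{\gamma,\lambda}\ \text{ is independent of }S. \tag{8}$$
The estimate $g(S)$ thus has distortion $\mathcal D_\gamma(\lambda)$, and $I(Z;S)=h_\gamma(\lambda_z)-h_\gamma(\lambda)$.

### B. Model in a Finite Interval

We use the structure of [9], with its first inflation factor absorbed into $A$ and $q$. Let $D$ be a shared independent dither, uniform on $[-A/2,A/2)$, and set
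$$X'=(X+D)\bmod A,\qquad Y'=(Y+D)\bmod A.$$
The alphabet of $U$ has $M$ points with spacing $\kappa=A/M$, and $P(u|x')$ is proportional to $q((u-x')\bmod A)$.

Define $\tilde Z=(U-X')\bmod A$ and
$$c(t)=\kappa\sum_{j=0}^{M-1}q\big((t+j\kappa)\bmod A\big).$$
The variable $X'$ is uniform and independent of $(Y,Z)$, so $(U,\tilde Z)$ has the joint density $q(t)/(Mc(t))$. Thus $U$, $\tilde Z$, $(Y,Z)$ are independent, and $\tilde Z$ has density $q/c$ on $[-A/2,A/2)$, as in [9].

Since $q$ is unimodal, comparing the Riemann sum with its integral gives
$$|c(t)-1|\le\eta:=2\kappa q(0)+\Pr[|\check Z|\ge A/2].$$
Let $A\to\infty$ and $\kappa\to0$. The ratio of the densities of $\tilde Z$ and $\check Z$ then tends to one pointwise and is eventually at most two.

### C. Distortion

The decoder computes
$$Z'=(U-Y')\bmod A=(Z+\tilde Z)\bmod A,\qquad \hat X=Y+g([Z']_T),$$
where $[\cdot]_T$ clips to $[-T,T]$. By convexity, the distortion is at most $\phi_\gamma(Z-g(T))+\phi_\gamma(Z-g(-T))$, which is integrable. Dominated convergence gives
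$$\mathrm E[\phi_\gamma(X-\hat X)]\to\mathrm E\big[\phi_\gamma\big(Z-g([S]_T)\big)\big].$$
Next, $g([S]_T)$ lies between $0$ and $g(S)$, so the last integrand is at most $\phi_\gamma(Z)+\phi_\gamma(Z-g(S))$. Its mean thus tends to $\mathcal D_\gamma(\lambda)$ as $T\to\infty$.

The clipping matters. Without it, for $\gamma=1$, modulo shifts with probability of order $e^{-A/(2\check\lambda)}$ cause distortion of order $e^{A/2}$. The mean distortion would then diverge for $\check\lambda>1$.

### D. Source Coding Rate

The rate is
$$\begin{aligned}R&=I(U;X')-I(U;Y')\\&\overset{(a)}{=}h(Z')-h(\tilde Z)\\&\overset{(b)}{\le}h(Z+\tilde Z)-h(\tilde Z)\\&\overset{(c)}{\le}\mathrm E\left[\log\frac{q(\tilde Z)}{p_S(Z+\tilde Z)}\right]-\log(1-\eta).\end{aligned}$$
Step $(a)$ uses the independence of $U,\tilde Z,Z$ and the uniformity of $X',Y'$. Step $(b)$ is $I(Z;Z')\le I(Z;Z+\tilde Z)$. Step $(c)$ bounds entropy by cross entropy and uses $c(t)\ge1-\eta$.

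The information density of $(Z,S)$ is integrable, so the last line tends to $I(Z;S)$ by dominated convergence. The structure therefore approaches
$$R=h_\gamma(\lambda_z)-h_\gamma(\lambda),\qquad\mathcal D=\mathcal D_\gamma(\lambda), \tag{9}$$
with $T,A,M$ that do not depend on the law of $Y$.

### E. Example

For $\gamma=1$, the source $e^X$ is $e^Y$ times gamma noise, and $\phi_1(x-\hat x)$ is the Itakura-Saito distortion between $e^x$ and $e^{\hat x}$. The map (7) forms a weighted harmonic mean of $e^Y$ and $e^{Y+S}$.

For instance, $\lambda_z=1$ gives unit exponential noise, as for the power of a Rayleigh fading gain. The distortion at zero rate is about $0.577$. The level $\lambda=1/2$ gives $\mathcal D\approx0.270$ at $R\approx0.423$ nats, whether or not the encoder knows $Y$.

## IV. Vector Models and Quantization

A *parallel scalar scheme* applies an invertible linear transform to $X$ and $Y$. In some coordinates it uses the structure of Sec. III, with independent dithers and with constant offsets at the decoder. In the others it puts out $Y_i$ plus a constant. Its rate is the sum of the scalar rates.

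We split vectors as $t=(t^\circ,t^\bullet)$, where $t^\circ=(t_1,\dots,t_k)$. The part $t^\bullet$ is absent if $k=d$.

**Theorem.** *Assume (A1)–(A3), $\mathcal D>0$, and $R_Z(\mathcal D)>0$. The following are equivalent.*

*(i) $R_{\rm WZ}(\mathcal D)=R_Z(\mathcal D)$ for some nonlattice $Y$.*

*(ii) There are linear coordinates, an integer $1\le k\le d$, and constants $\gamma_i,\tau_i,m_i\in\mathbb R$, $\lambda_i>0$ such that:*

- *the distortion has the form*
$$\rho(t)=\sum_{i=1}^k\phi_{\gamma_i}(t_i-\tau_i)+\rho^\bullet(t^\bullet); \tag{10}$$
- *$Z_1,\dots,Z_k$ are independent and $Z_i-m_i\sim p_{\gamma_i,\lambda_i}$;*
- *$R_Z(\mathcal D)$ is attained with $\hat Z^\bullet$ equal to a constant $a^\bullet$.*

*(iii) For every $\epsilon>0$, there is a parallel scalar scheme that has distortion at most $\mathcal D$ and rate at most $R_Z(\mathcal D)+\epsilon$ for all laws of $Y$.*

*In this case, there is a level $\lambda>0$ such that*
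$$\begin{aligned}R_{\rm WZ}(\mathcal D)&=\sum_{i:\lambda_i>\lambda}\big[h_{\gamma_i}(\lambda_i)-h_{\gamma_i}(\lambda)\big],\\ \mathcal D&=\sum_{i=1}^k\mathcal D_{\gamma_i}(\min(\lambda,\lambda_i))+\mathrm E[\rho^\bullet(Z^\bullet-a^\bullet)].\end{aligned} \tag{11}$$

Sec. IV-A proves (ii)⇒(iii)⇒(i) and (11). Secs. IV-B to IV-E prove (i)⇒(ii).

### A. Reverse Waterfilling

Assume (ii) and let $\mathcal D^\circ=\mathcal D-\mathrm E[\rho^\bullet(Z^\bullet-a^\bullet)]$. Since $0<R_Z(\mathcal D)<\infty$, we have $0<\mathcal D^\circ<\sum_i\mathcal D_{\gamma_i}(\lambda_i)$. Some $\lambda<\max_i\lambda_i$ thus solves the second line of (11).

For the test channel in (ii), independence gives $I(Z;\hat Z)\ge\sum_{i\le k}I(Z_i;\hat Z_i)$. Summing (6) over $i$ shows that $R_Z(\mathcal D)$ is at least the rate in (11).

Now apply Sec. III to each coordinate with $\lambda_i>\lambda$, using the side information $Y_i+m_i$ and subtracting $\tau_i$ from the output. Put out $Y_i+m_i-\tau_i$ for the other $i\le k$, and $Y^\bullet+a^\bullet$ for the rest. By (9), a level slightly below $\lambda$ gives (iii).

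Finally, consider any parallel scalar scheme and take $(U,D)$ as the auxiliary variable. We have
$$I(U,D;X|Y)=H(U|Y,D)-H(U|X,D)\le\sum_i\big[H(U_i|Y_i')-H(U_i|X_i')\big].$$
The right side is the rate of the scheme. Hence (iii) implies $R_{\rm WZ}(\mathcal D)=R_Z(\mathcal D)$ for all $Y$. This gives (i) and (11).

### B. Shift Invariance of the Likelihood Ratios

Assume (i) and use the objects of Sec. II-D. Let $\mu_z$ be the law of the random function
$$t\mapsto f_a(z+t)/f_a(z),\qquad a\sim f_a(z)Q(da),$$
in the space $C(\mathbb R^d)$ with locally uniform convergence. The map $z\mapsto\mu_z$ is weakly continuous by dominated convergence. We claim
$$\mu_z=\mu_0\quad\text{for all }z. \tag{12}$$

To see this, take encoders $K_n(du|x)$ and decoders $y+a_n(u,y)$ with distortion at most $\mathcal D$ and rates tending to $R_Z(\mathcal D)$. Given $Y=y$, let $\pi_{n,y}$ be the law of $U$ and $Q_{n,y}$ the law of $a_n(U,y)$. Compare the law $P_n$ of $(Y,Z,U)$ with the measure
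$$P_n'(dy,dz,du)=P_Y(dy)\,p(z)\,dz\;f_{a_n(u,y)}(z)\,\pi_{n,y}(du).$$
Its mass $\zeta_n$ is at most one by (4). Moreover, (3) gives
$$\mathrm{KL}(P_n\|P_n'/\zeta_n)-\log\zeta_n=I(U;X|Y)+\mathrm E[r(X-\hat X)]-\mathrm E[\ell(Z)]\le o(1).$$
Both terms on the left are non-negative, so Pinsker's inequality gives $\|P_n-P_n'\|_1\to0$.

Pass to a subsequence. By (A1), there is a set $\mathcal Y$ with $P_Y(\mathcal Y)=1$ such that, for each $y\in\mathcal Y$ and Lebesgue-a.e. $x$,
$$\big\|K_n(\cdot|x)-f_{a_n(\cdot,y)}(x-y)\,\pi_{n,y}\big\|_1\to0. \tag{13}$$
Comparing total masses shows that every vague limit point $\tilde Q$ of $Q_{n,y}$ satisfies $\int f_a(z)\tilde Q(da)=1$ for a.e. $z$. Then $\tilde Q=Q$ by (5). Thus $Q_{n,y}\to Q$ weakly.

Fix $y,y'\in\mathcal Y$ and a dense sequence $x_0,x_1,\dots$ of points at which (13) holds for both $y$ and $y'$. Let $\Pi_n$ be the law of
$$(a,b)=\big(a_n(U,y),\,a_n(U,y')\big),\qquad U\sim K_n(\cdot|x_0).$$
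By (13), its marginals converge weakly to $f_a(x_0-y)Q(da)$ and $f_b(x_0-y')Q(db)$. A subsequence of $\Pi_n$ therefore converges to a coupling $\Pi$ of these laws.

Since $f_a(z)$ is bounded in $a$, (13) also gives
$$\big\|f_a(x_0-y)K_n(\cdot|x_j)-f_a(x_j-y)K_n(\cdot|x_0)\big\|_1\to0,$$
and similarly for $(b,y')$. Multiply the first signed measure by $f_b(x_0-y')$ and the second by $f_a(x_0-y)$, and subtract. We obtain
$$\int\big|f_a(x_j-y)f_b(x_0-y')-f_b(x_j-y')f_a(x_0-y)\big|\,d\Pi_n\to0.$$
The integrand is bounded and continuous, so it vanishes $\Pi$-a.e. for every $j$. Since the $x_j$ are dense, $\mu_{x_0-y}=\mu_{x_0-y'}$.

Almost every point can serve as $x_0$, so $y-y'$ is a period of $z\mapsto\mu_z$ by continuity. The periods form a closed subgroup of $\mathbb R^d$. A proper closed subgroup lies in $\{t:\omega^Tt\in2\pi\mathbb Z\}$ for some $\omega\ne0$, which would make $Y$ lattice. This proves (12).

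### C. Derivatives of the Likelihoods

Let $W$ be the largest translation-invariant subspace of $V(\rho)=V(r)$, i.e., the sum of all such subspaces. We claim that, for $Q$-a.e. $a$,
$$\partial_w\log f_a\in W\quad\text{for all }w\in\mathbb R^d. \tag{14}$$

The law $\mu_0$ is carried by the $\sigma$-compact set $\{f_b/f_b(0):b\in\mathbb R^d\}$. By (12) and Fubini's theorem, the following holds for $Q$-a.e. $a$, with $F=\log f_a$. For Lebesgue-a.e. $s$, there is a point $b(s)$ such that
$$F(\cdot+s)\doteq\ell-r(\cdot-b(s)). \tag{15}$$

Fix such an $a$. The point $b(s)$ is unique by (F2). Let $E_J$, $J\in\mathbb N$, be the set of $s$ for which (15) holds with $|b(s)|\le J$. Compactness and uniqueness show that $E_J$ is closed and $b(\cdot)$ is continuous on it. Almost every $s$ is a Lebesgue density point of some $E_J$.

Fix such an $s$ and a unit vector $w$. Choose $s_n\to s$ in $E_J$ with $(s_n-s)/|s_n-s|\to w$, and write $b_n=b(s_n)$, $b=b(s)$. By (15),
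$$F(\cdot+s_n)-F(\cdot+s)\doteq r(\cdot-b)-r(\cdot-b_n).$$
Divide by $|s_n-s|+|b_n-b|$ and take the limit as distributions along a subsequence. We obtain
$$\xi\,\partial_wF(\cdot+s)\doteq\partial_vr(\cdot-b),\qquad\xi\ge0,\quad\xi+|v|=1.$$
Fact (F1) excludes $\xi=0$. Hence $\partial_wF(\cdot+s)\in V(r(\cdot-b))$ for all $w$.

Differentiating (15) now gives $V(\ell)\subseteq V(r(\cdot-b))$. Both spaces have dimension $d+1$ by (F1), so they are equal. Thus $\partial_wF(\cdot+s)\in V(\ell)$ for a.e. $s$, and for all $s$ by continuity.

The translates of the $\partial_wF$ therefore span a translation-invariant subspace of $V(\ell)$. Since $V(\ell)$ is a translate of $V(r)$, this subspace also lies in $V(r)$. This proves (14).

### D. Splitting the Distortion

We claim that there are linear coordinates in which (10) holds, possibly with $k=0$, and
$$W=\operatorname{span}\{1,\phi'_{\gamma_1}(t_1),\dots,\phi'_{\gamma_k}(t_k)\}. \tag{16}$$
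This step uses only that $\rho$ is coercive.

Let $L=\{v:\partial_v\rho\in W\}$ and $k=\dim L$. The space $W$ is spanned by $1$ and the $\partial_v\rho$ with $v\in L$. It is finite-dimensional and translation invariant, so it is closed under differentiation. For $v\in L$ and $w\in\mathbb R^d$, we may thus write
$$\partial_w\partial_v\rho=\partial_{C_wv}\,\rho+B(w,v), \tag{17}$$
where $C_wv\in L$ and the constant $B(w,v)$ are unique by (F1). Both are bilinear in $(w,v)$. The maps $C_w:L\to L$ commute because derivatives commute.

We next construct an inner product for which the $C_w$ are self-adjoint. Let $\sigma$ be the convolution of $\rho$ with a smooth, compactly supported probability density. Then $\sigma$ is smooth and coercive and satisfies (17). Choose a smooth non-increasing $\chi\ge0$ that vanishes for large arguments and has $\chi'<0$ on $[\min\sigma,\min\sigma+1]$. Scale it so $\int\chi(\sigma(t))\,dt=1$. Define the symmetric forms
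$$\langle u,v\rangle=\int(\partial_u\partial_v\sigma)\,\chi(\sigma)\,dt,\qquad\Theta(u,v,w)=\int(\partial_u\partial_v\partial_w\sigma)\,\chi(\sigma)\,dt.$$

Integration by parts gives
$$\langle v,v\rangle=-\int(\partial_v\sigma)^2\chi'(\sigma)\,dt.$$
This is positive for $v\ne0$. Indeed, along the line in direction $v$ through a minimizer, $\sigma$ rises from $\min\sigma$ to $\min\sigma+1$, so the continuous integrand is nonzero somewhere. Also, $\int(\partial_u\sigma)\chi(\sigma)\,dt=0$, because the integrand is a derivative of a compactly supported function.

Now integrate (17) for $\sigma$ against $\chi(\sigma)$, first directly and then after applying $\partial_u$. We obtain
$$B(w,v)=\langle w,v\rangle,\qquad\langle C_wv,u\rangle=\Theta(u,v,w) \tag{18}$$
for $v\in L$ and all $u,w\in\mathbb R^d$.

By (18), the commuting maps $C_w$ are self-adjoint on $L$. They thus have a common orthonormal eigenbasis $e_1,\dots,e_k$. Write $C_{e_i}e_i=\gamma_ie_i$. The eigenvalue of $C_w$ on $e_i$ is then
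$$\Theta(e_i,e_i,w)=\langle C_{e_i}e_i,w\rangle=\gamma_i\langle e_i,w\rangle.$$

Extend the $e_i$ to an orthonormal basis of $\mathbb R^d$ and use it for coordinates. Equation (17) becomes
$$\partial_i^2\rho=\gamma_i\,\partial_i\rho+1,\qquad\partial_j\partial_i\rho=0\qquad(i\le k,\ j\ne i).$$
Thus $\partial_i\rho$ depends only on $t_i$. It equals $t_i-\tau_i$ if $\gamma_i=0$, and $(c_ie^{\gamma_it_i}-1)/\gamma_i$ otherwise. Coercivity requires a sign change, so $c_i>0$. In both cases $\partial_i\rho=\phi'_{\gamma_i}(t_i-\tau_i)$ for some $\tau_i$. This proves (10) and (16), with a coercive $\rho^\bullet$.

### E. Splitting the Source Noise

Write $r=r^\circ+r^\bullet$ according to (10). We identify the reconstruction first and then the noise.

*The part $\hat Z^\bullet$ is constant.* By (14) and (16), the function $F=\log f_a$ has $\partial_i\partial_jF=c_{ji}e^{\gamma_iz_i}$ for $i\le k$, and $\partial_i\partial_jF=0$ for $i>k$. Mixed derivatives are symmetric, so those with $i\neq j$ vanish unless $i,j\le k$ and $\gamma_i=\gamma_j=0$. Hence
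$$\log f_a(z)=G_a(z^\circ)+\theta_a^Tz^\bullet,\qquad G_a\in\mathcal E,$$
where $\mathcal E$ is spanned by the affine functions of $z^\circ$, the $e^{\gamma_iz_i}$, and the quadratic forms in the coordinates with $\gamma_i=0$.

Evaluate $\int f_a(z)Q(da)=1$ at $z=(0,\pm z^\bullet)$ and $z=0$ to obtain
$$\int e^{G_a(0)}\big(\cosh(\theta_a^Tz^\bullet)-1\big)\,Q(da)=0\quad\text{for all }z^\bullet.$$
Thus $\theta_a=0$ for $Q$-a.e. $a$, and (2) gives $r^\bullet(\cdot-a^\bullet)\doteq\ell(0,\cdot)$. By (F2), $a^\bullet$ is $Q$-a.e. constant. Therefore $Q=Q^\circ\times\delta_{a^\bullet}$ and
$$\ell(z)=\ell^\circ(z^\circ)+r^\bullet(z^\bullet-a^\bullet),\qquad e^{-\ell^\circ}=Q^\circ*e^{-r^\circ}, \tag{19}$$
where $\ell^\circ=G_a+r^\circ(\cdot-a^\circ)$ lies in $\mathcal E$.

*The law $Q^\circ$ is a product.* Rotate the coordinates with $\gamma_i=0$ to diagonalize the quadratic part of $\ell^\circ$. This preserves the form (10). Since $\ell^\circ$ is coercive, we have
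$$\ell^\circ(z^\circ)\doteq\sum_{i=1}^k\phi_{\gamma_i}(z_i-m_i)/\lambda_i$$
for some $m_i$ and $\lambda_i>0$. After normalization, (19) reads
$$\prod_ip_{\gamma_i,\lambda_i}(\cdot-m_i)=Q^\circ*\prod_ip_{\gamma_i,\lambda}(\cdot-\tau_i).$$
Consider the $i$-th marginal. Convolution cannot increase the maximum of a density, so $N_{\gamma_i}(\lambda_i)\ge N_{\gamma_i}(\lambda)$ and $\lambda_i\ge\lambda$.

By (8), one solution $Q^\circ$ is a product whose $i$-th factor is a shift of the law of $g(S)$ if $\lambda_i>\lambda$, and a point mass if $\lambda_i=\lambda$. By (5), it is the only solution. Move the coordinates with $\lambda_i=\lambda$ into $t^\bullet$. Then (10) and (19) still hold, and $Q^\circ$ has a density. We have $k\ge1$, since otherwise $Q$ is a point mass and $R_Z(\mathcal D)=0$.

*The law of $Z^\circ$ is a product.* Let $p^\circ$ be the density of $Z^\circ$. By (4) and (19),
$$\int_{\mathbb R^k}p^\circ(z)\,e^{\ell^\circ(z)-r^\circ(z-a)}\,dz\le1\quad\text{for all }a\in\mathbb R^k, \tag{20}$$
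with equality on a set of positive Lebesgue measure. Replacing $p^\circ$ with $\bar p=e^{-\ell^\circ}/\int e^{-r^\circ}$ gives equality for all $a$. By (1),
$$r^\circ(z-a)=r^\circ(z)+\frac1\lambda\sum_i\big[\phi_{\gamma_i}(-a_i)+\phi'_{\gamma_i}(z_i-\tau_i)\,\phi'_{\gamma_i}(-a_i)\big].$$

Up to a positive factor depending only on $a$, the integral in (20) is thus a Laplace transform. The transformed measure is the image of $p^\circ e^{\ell^\circ-r^\circ}dz$ under the injective map $z\mapsto(\phi'_{\gamma_i}(z_i-\tau_i))_i$. The argument $(\phi'_{\gamma_i}(-a_i)/\lambda)_i$ ranges diffeomorphically over an open box.

The transforms for $p^\circ$ and $\bar p$ are finite on this box, and hence real-analytic there. They agree on a set of positive measure, so they agree on the box. Uniqueness of Laplace transforms gives
$$p^\circ(z)=\bar p(z)=\prod_ip_{\gamma_i,\lambda_i}(z_i-m_i)\quad\text{a.e.}$$
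This proves (ii) and completes the proof of the theorem. ∎

### F. Consequences and Examples

We assume (A1)–(A3) and $\mathcal D>0$. In the first three items, $Y$ is nonlattice.

*1) Small distortion.* There is a $\mathcal D_0>0$, depending only on $p$ and $\rho$, such that zero loss at one $\mathcal D<\mathcal D_0$ forces $k=d$. The loss is then zero for all distortions and all $Y$.

To see this, suppose $\{\rho\le1\}$ lies in the ball $|t|\le b$. If $e^T\hat Z$ equals a constant $c$ for a unit vector $e$, then the distortion is at least $\Pr[|e^TZ-c|>b]$. Every slab of width $2b$ misses a fixed fraction of the ball $|z|\le2b$. By (A1), these probabilities therefore have an infimum $\mathcal D_0>0$. Below $\mathcal D_0$, both zero rate and $k<d$ are impossible.

*2) Other distortion functions.* By (10), zero loss requires that $\rho$ equal a shift of some $\phi_\gamma$ plus a constant on all lines in one direction. This excludes $\rho(t)=\|t\|^s$ for any norm and $s\ge1$, $s\ne2$. It also excludes every $\rho$ of subquadratic growth, such as the Huber loss. For these functions, the rate loss is positive whenever $R_Z(\mathcal D)>0$, whatever the noise density.

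*3) Square error.* For $\rho(t)=|t|^2/2$, all $\gamma_i$ vanish, so the described part of the noise is Gaussian. The rest need not be. For example, let $Z_1$ be Gaussian with variance $\lambda_1>\lambda$, and let $Z_2$ be independent of $Z_1$ with $\mathrm E[e^{\theta Z_2}]\le e^{\lambda\theta^2/2}$ for all $\theta$. The Donsker-Varadhan inequality gives
$$I(Z_2;\hat Z_2)+\frac{\mathrm E[(Z_2-\hat Z_2)^2]}{2\lambda}\ge\frac{\mathrm E[Z_2^2]}{2\lambda}.$$
Thus $\hat Z_2=0$ is optimal at level $\lambda$, and (ii) holds with $k=1$.

*4) Lattice side information.* For every lattice $Y$, there is a source with zero loss that violates (ii). After a rotation and a shift, we may assume $Y_1\in\kappa\mathbb Z$ for some $\kappa>0$. Take $\rho(t)=|t|^2/2$, take $q$ from (7) with $\gamma=0$, and set
$$c(z)=\kappa\sum_{j\in\mathbb Z}q(j\kappa-z).$$
This function is periodic and not constant. Let $Z_1$ have the non-Gaussian density proportional to $c(z)p_{0,\lambda_z}(z)$, and let the other $Z_i$ be independent Gaussians with variance $\lambda_z$.

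Apply the shaping rule without a dither or modulo operator:
$$P(u_1|x_1)=\kappa\,q(u_1-x_1)/c(x_1),\qquad u_1\in\kappa\mathbb Z.$$
For $i>1$, use $U_i=X_i+\check Z_i$. Since $c(X_1)=c(Z_1)$, the factors $c$ cancel in the joint density. The calculation for (8) shows that $Z-\beta(U-Y)$ is $\mathcal N(0,\lambda I_d)$ and independent of $(U,Y)$. The rate thus meets the Shannon lower bound, and the loss is zero.

However, $k=d$ in (ii) would make $Z$ Gaussian. The case $k<d$ is also impossible: every optimal test channel meets the Shannon lower bound and so has error $\mathcal N(0,\lambda I_d)$, whereas $e^TZ$ has variance greater than $\lambda$ for every unit vector $e$. Hence no $e^T\hat Z$ is constant.

## V. Conclusions

We determined the additive vector sources with zero WZ rate loss at positive rate and distortion, under (A1)–(A3) and for nonlattice side information. The described part must separate into Gaussian and log-gamma scalars. The parallel structure of [9], with the shaping densities and clipped decoder maps from (7), approaches the optimum for all of them.

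The classification does not cover noise densities that vanish on a set of positive measure, or distortion functions that are infinite somewhere or grow sublinearly. Other open problems are to list all cases of zero loss for lattice side information and to treat matrix-valued multiplicative noise, where the shifts do not commute.
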